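# The Minimum Penalty for Linear Regression with Arbitrary Predictors

Claude

*Autonomous unpublished manuscript*

MSC2020: 62J05, 60F15, 62H20

## Abstract

We ask how large the penalty $d_n$ of an information criterion must be in linear regression when the i.i.d. predictors may have any distribution. We give necessary and sufficient conditions for nondecreasing penalties.

For noise of finite variance, the minimum rate for strong consistency is $\log n\,\log\log\log n$. In particular, both the Hannan–Quinn criterion and BIC can fail. BIC is strongly consistent for all predictors if the noise satisfies $E[\epsilon^2\log\log(3+|\epsilon|)]<\infty$, and no moment of smaller order suffices.

When the noise is also arbitrary, the penalty $\psi(\log^*n)\log n\,\log\log\log n$, with $\psi$ nondecreasing, prevents overestimation if and only if $\sum_k1/\psi(k)<\infty$. Here $\log^*$ is the inverse of the tower function. The same test gives the exact distribution-free almost sure rate for the sample correlation of two independent variables.

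## Keywords

Information criteria, BIC, Hannan–Quinn, strong consistency, leverage, sample correlation, heavy tails.

## 1 Introduction

An information criterion selects a set $\pi$ of predictors by minimizing
$$L_n(\pi)=\frac n2\log S_n(\pi)+\frac{|\pi|}{2}d_n,\tag{1}$$
where $S_n(\pi)$ is the residual sum of squares over $n$ examples. The criterion is *strongly consistent* if, with probability one, the true set is the unique minimizer for all large $n$. A small penalty detects weak predictors sooner, so one wants the smallest $d_n$ with this property.

For autoregression, Hannan–Quinn (1979) found the boundary $2\log\log n$, far below the $\log n$ of BIC. Rao–Wu (1989) studied strongly consistent penalties for regression under conditions on the design. Penalties of order $\log\log n$ have since been justified in other models (Gassiat–van Handel, 2013). Suzuki (2010) stated the Hannan–Quinn boundary for linear regression with i.i.d. predictors and independent noise of finite variance. His formulation places no moment condition on the predictors. What is the minimum penalty in that generality?

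The closest bounds we know are those of Lai–Wei (1982), and Pötscher (1989) treats model selection in their setting. Let $\nu_n$ be the largest eigenvalue of the Gram matrix. The squared norm of the fitted noise is $o((\log\nu_n)^{1+\delta})$ for every $\delta>0$. It is $O(\log\nu_n)$ if the noise has a moment above two. For finite-variance noise and predictors with some positive moment, this justifies $d_n=(\log n)^{1+\delta}$. For arbitrary predictors it justifies no penalty, because $\log\nu_n$ can exceed $n$.

For sample correlations, strong laws are known under moment conditions (Li–Rosalsky, 2006), and normal approximation has been studied under heavy tails (Hörmann–Swan, 2013). We know of no earlier exact almost sure rate valid for all distributions.

This paper proves the last two rows of the following table.

| Predictors | Noise | Minimum penalty against overestimation |
|---|---|---|
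| finite variance | finite variance | order $\log\log n$ (classical) |
| arbitrary | finite variance | order $\log n\,\log\log\log n$ |
| arbitrary | arbitrary | $\psi(\log^*n)\log n\,\log\log\log n$ with $\sum_k1/\psi(k)<\infty$ |

More precisely, we attach an explicit sequence $\{\Lambda_k\}$ to each penalty. The penalty works in the second row exactly when $\{\Lambda_k\}$ is bounded (Theorem 1). It works in the third row exactly when $\{\Lambda_k\}$ is summable (Theorem 2). The counterexamples use one predictor with finite moments of every order below two. Thus Theorem 3 of Suzuki (2010) needs an additional hypothesis, and replacing its penalty by that of BIC does not repair it.

Section 2 recalls the classical case. Section 3 bounds the error probability in terms of leverages. Section 4 proves the tests and computes the rates. Section 5 concludes.

Throughout, a *penalty* is a nondecreasing sequence with $1\le d_n\to\infty$ and $d_n/n\to0$. Formulas for penalties are meant for large $n$. Put $T_0=0$ and $T_{k+1}=2^{T_k}$, and let $\log^*x=k$ for $T_k\le x<T_{k+1}$. The positive constants $c,C$ may change from line to line.

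## 2 Predictors with Finite Variance

Consider one irrelevant predictor, no intercept, and noise with mean zero and variance $\sigma^2$. Fitting the predictor reduces the residual sum of squares by
$$\frac{(\sum_{i\le n}x_i\epsilon_i)^2}{\sum_{i\le n}x_i^2}.\tag{2}$$
If $0<EX^2<\infty$, the strong law applies to the denominator, and the Hartman–Wintner law of the iterated logarithm applies to the products $x_i\epsilon_i$. The ratio of (2) to $2\sigma^2\log\log n$ therefore has upper limit one almost surely. This is the Hannan–Quinn boundary.

The proof of Proposition 2 in Suzuki (2010) applies the law of the iterated logarithm to variables of the form $\sqrt n\,x_i\epsilon_i/(\sum_{k\le n}x_k^2)^{1/2}$. These depend on $n$ and do not form an i.i.d. sequence. The distinction matters when $EX^2=\infty$. One example may then hold a large share of the denominator in (2), and if its noise is also large, it alone causes overestimation. We will determine how often this can happen.

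## 3 Linear Regression

Let $X=(X_1,\dots,X_m)$ be a random vector, and let $\epsilon$ be a nonconstant random variable independent of $X$. We observe i.i.d. examples from
$$Y=\alpha_0+\sum_{k\in\pi_*}\alpha_kX_k+\epsilon,\qquad \alpha_k\ne0\quad(k\in\pi_*).$$
We write $(x_i,\epsilon_i)$ for the copies of $(X,\epsilon)$. The intercept is fitted in every candidate $\pi\subseteq\{1,\dots,m\}$. In statements about selection, we assume that $1,X_1,\dots,X_m$ satisfy no almost sure linear relation.

The *model without intercept* is that of Suzuki (2010). There $\alpha_0=0$ is not fitted, $E\epsilon=0$, and only $X_1,\dots,X_m$ are assumed to satisfy no linear relation.

The criterion *avoids overestimation* if, almost surely, for all large $n$ we have $L_n(\pi)>L_n(\pi_*)$ whenever $|\pi|>|\pi_*|$.

Let $J_n$ be the orthogonal projection of $\mathbb R^n$ onto the constants. Let $P_n$ be the orthogonal projection onto the span of the constants and the $m$ predictor columns. With $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_n)^T$, put
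$$Q_n=\|(P_n-J_n)\boldsymbol\epsilon\|^2,\qquad W_n=\|(I-J_n)\boldsymbol\epsilon\|^2,\qquad R_n=\sqrt{Q_n/W_n},$$
where $0/0=0$. Thus $R_n$ is the sample multiple correlation of $\epsilon$ with $X$. For $m=1$ it is the absolute value of Pearson's coefficient. Our statements about $R_n$ need no assumption on $X$.

### 3.1 Diagonals of idempotent matrices

Let $\xi_1,\xi_2,\dots$ be i.i.d. vectors in $\mathbb R^p$ with first coordinate one. Consider the orthogonal projection onto the column space of the matrix with rows $\xi_1,\dots,\xi_n$. Its diagonal entries $h_{i,n}$ are the *leverages*. They lie in $[1/n,1]$ and have sum at most $p$. Hence $H_n=nh_{1,n}$ satisfies $1\le H_n\le n$ and $EH_n\le p$. By the Cauchy–Schwarz inequality,
$$\frac1{h_{1,n}}=\min\Big\{\sum_{i\le n}f(\xi_i)^2:\ f\text{ linear},\ f(\xi_1)=1\Big\}.\tag{3}$$

A large value of $H_n$ is likely to be visible in a subsample. Leverages in uniform subsamples are also used in randomized linear algebra (Cohen et al., 2015).

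**Proposition 1.** For integers $0\le w\le v$, put
$$A(v,w)=2^w\sup_{n\ge2^v}\Pr(H_n\ge2^w).$$
Then $A(v,w)$ is nonincreasing in $v$, and $\sum_{w=0}^vA(v,w)\le16p$.

Proof: Monotonicity is clear. Let $1\le s\le k\le n$ with $n\ge2$. Form a subsample from $\xi_1$ and $k-1$ of the other $n-1$ rows, chosen uniformly. The leverage $h'$ of $\xi_1$ in it has the law of $h_{1,k}$. Using the minimizer of (3) in the subsample gives
$$E[1/h'\mid\xi_1,\dots,\xi_n]\le1+\frac{k-1}{n-1}\Big(\frac1{h_{1,n}}-1\Big)\le1+\frac{k}{H_n}.$$
On $\{H_n\ge s\}$ this is at most $2k/s$. Markov's inequality yields
$$\Pr(H_n\ge s)\le2\Pr(H_k\ge s/4),$$
which is also true for $n=1$. With $k=2^v$, we obtain
$$\sum_{w=0}^vA(v,w)\le2\sum_{w\ge0}2^w\Pr(4H_k\ge2^w)\le16EH_k\le16p.$$
(Q. E. D.)

From now on, $h_{i,n},H_n,A$ refer to the rows $(1,x_i)$. We write $g_{i,n},G_n,B$ for the same objects built from the rows $(1,\epsilon_i)$. Proposition 1 applies to both $A$ and $B$, and $H_n$ is independent of $G_n$.

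**Proposition 2.** If $E\epsilon=0$ and $E\epsilon^2<\infty$, then for $0\le z\le v$,
$$B(v,z)\le\beta_z:=2^z\Pr(\epsilon^2\ge c2^z)+C2^{-z}.$$

Proof: We have $W_n\ge\frac12\sum_{i\le n/2}\min\{(\epsilon_{2i}-\epsilon_{2i-1})^2,1\}$. By Hoeffding's inequality, there is $a>0$ with $\Pr(W_n<an)\le Ce^{-cn}$.

When $W_n>0$, we have $G_n=1+n(\epsilon_1-\bar\epsilon)^2/W_n$, where $\bar\epsilon$ is the sample mean. Let $n\ge s\ge2$. If $G_n\ge s$ and $W_n\ge an$, then $\epsilon_1^2\ge as/8$ or $\bar\epsilon^2\ge as/8$. The last event has probability at most $C/(ns)$. Hence
$$\Pr(G_n\ge s)\le\Pr(\epsilon^2\ge as/8)+Cs^{-2}.$$
Take $s=2^z$. The case $z=0$ is trivial. (Q. E. D.)

### 3.2 Error probability in model selection

The next inequality is a standard consequence of the permutation moment calculations of Pitman (1937) and Hoeffding (1951). We include its proof.

**Proposition 3.** Let $(c_{ij})$ be a real $n\times n$ matrix with $n\ge4$, let $\tau$ be a uniform permutation, and let $Z=\sum_ic_{i\tau(i)}$. For an absolute constant $C$,
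$$E(Z-EZ)^4\le C\Big\{\frac1n\sum_{i,j}c_{ij}^4+\Big(\frac1n\sum_{i,j}c_{ij}^2\Big)^2\Big\}.$$

Proof: Centering the rows and then the columns replaces $Z$ by $Z-EZ$. It multiplies each entrywise $\ell^q$ norm by at most four. So assume that all row and column sums vanish.

Expand $EZ^4$ into products $\prod_{t=1}^4c_{i_tj_t}$, grouped by the pattern of equalities among the $i_t$. The $j_t$ have the same pattern. The group with all $i_t$ equal contributes $n^{-1}\sum c_{ij}^4$. Every other group carries a probability factor of at most $2/n^2$.

By inclusion–exclusion, the sum over such a group is a fixed linear combination of sums in which only equalities are imposed on the indices. One of these sums vanishes if some index is tied to no other. Otherwise, the ties among the $i_t$ contain a perfect matching, and so do those among the $j_t$. The sum is then bounded in absolute value by $(\sum c_{ij}^2)^2$ or by $\operatorname{tr}\{(|c||c|^T)^2\}\le(\sum c_{ij}^2)^2$, where $|c|=(|c_{ij}|)$. (Q. E. D.)

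Put $\chi(t)=\min(t^2,t^{1/2})$.

**Proposition 4.** For $n\ge4$, $d\ge1$ and $\eta>0$,
$$\Pr\Big(\max_{n\le k\le2n}kR_k^2>\eta d\Big)\le C\Big\{\frac1{d^2}+nE\chi\Big(\frac{H_nG_n}{nd}\Big)\Big\},$$
where $C$ depends only on $m$ and $\eta$.

Proof: We first show that $R_k/(k-1)$ is a reverse submartingale, adapting the reverse martingale property of U-statistics (Berk, 1966). For a linear function $f$ on $\mathbb R^m$, put
$$D_k(f)=\frac1k\sum_{i<j\le k}f(x_i-x_j)(\epsilon_i-\epsilon_j),\qquad V_k(f)=\min_a\sum_{i\le k}(f(x_i)-a)^2.$$
Since $D_k(f)$ is the centered sum of products,
$$R_k=\max\{D_k(f):V_k(f)W_k\le1\}.$$

Deleting an example increases neither $V_k(f)$ nor $W_k$, so a maximizing $f$ remains feasible. The average of $D_{k-1}(f)$ over the $k$ possible deletions is $\frac{k-2}{k-1}D_k(f)$. Let $\mathcal G_k$ be generated by the empirical measure of the first $k$ pairs $(x_i,\epsilon_i)$ and by all later pairs. Exchangeability gives
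$$E\Big[\frac{R_{k-1}}{k-2}\,\Big|\,\mathcal G_k\Big]\ge\frac{R_k}{k-1}.$$

Put $\zeta_k=\sqrt{n/d}\,(n-1)R_k/(k-1)$ and $\delta=\sqrt\eta/8$. If $n\le k\le2n$ and $kR_k^2>\eta d$, then $\zeta_k>2\delta$. By Doob's inequality, the probability to be bounded is at most $\delta^{-1}E(\zeta_n-\delta)_+$.

Choose, as a function of the predictors, an orthonormal basis $a^{(1)},\dots,a^{(m)}$ of the range of $P_n-J_n$, padded with zero vectors if necessary. Let $b=(I-J_n)\boldsymbol\epsilon/\sqrt{W_n}$, with $b=0$ if $W_n=0$. Then $R_n\le\sum_l|\langle a^{(l)},b\rangle|$. It therefore suffices to bound $E(|Z|-\gamma)_+$, where
$$Z=\sqrt{n/d}\,\langle a,b\rangle,\qquad a=a^{(l)},\qquad\gamma=\delta/m.$$

The vector $b$ is exchangeable and independent of $a$. So we may replace $Z$ by $\sum_ic_{i\tau(i)}$, where $c_{ij}=\sqrt{n/d}\,a_ib_j$ and $\tau$ is an independent uniform permutation. Write $E_\tau$ for expectation given $a,b$. Then $E_\tau Z=0$ and $n^{-1}\sum c_{ij}^2\le1/d$.

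Split $Z=Z'+Z''$, where $Z'$ uses the entries with $|c_{ij}|\le1$ and $Z''$ uses the others. Proposition 3 gives
$$
\begin{aligned}
E_\tau(|Z|-\gamma)_+&\le\gamma^{-3}E_\tau(Z'-E_\tau Z')^4+2E_\tau|Z''|\\
&\le C\Big\{\frac1{d^2}+\frac1n\sum_{i,j}\chi(c_{ij}^2)\Big\}.
\end{aligned}
$$
Finally, $c_{ij}^2\le nh_{i,n}g_{j,n}/d$, and the right side has the law of $H_nG_n/(nd)$. (Q. E. D.)

**Proposition 5.** Suppose that $nR_n^2/d_n\to0$ almost surely.

1. The criterion avoids overestimation.
2. If also $d_nW_n/n^2\to0$ almost surely, it is strongly consistent.
3. If $E\epsilon=0$, $E\epsilon^2<\infty$ and $d_n/\log\log n\to\infty$, it is strongly consistent both with and without intercept.

Proof: Eventually $W_n>0$. We have $S_n(\pi_*)\le W_n$, and $S_n(\pi)\ge W_n-Q_n$ for every $\pi$. For $|\pi|>|\pi_*|$, it follows that
$$2\{L_n(\pi)-L_n(\pi_*)\}\ge n\log(1-R_n^2)+d_n>0$$
eventually. This proves part 1.

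In part 2 we have $Q_n=o(n)$. For $\xi=(1,X)^T$, the matrix $E[\xi\xi^T;\|\xi\|\le K]$ is positive definite for large $K$. By the strong law, the smallest eigenvalue of the Gram matrix is eventually at least $cn$.

Let $\pi\not\supseteq\pi_*$, let $P_\pi$ be its projection, and let $\mathbf Y$ be the response vector. The eigenvalue bound gives $\|(P_n-P_\pi)(\mathbf Y-\boldsymbol\epsilon)\|^2\ge cn$, while $\|(P_n-P_\pi)\boldsymbol\epsilon\|^2\le Q_n$. Hence eventually
$$S_n(\pi)=W_n-Q_n+\|(P_n-P_\pi)\mathbf Y\|^2\ge W_n+cn/2.$$
Since $d_n=o(n)$ and $d_nW_n=o(n^2)$, we have $n\log(1+cn/(2W_n))/d_n\to\infty$. So $L_n(\pi)>L_n(\pi_*)$ eventually.

In part 3, $W_n\sim nE\epsilon^2$, so part 2 applies. Without intercept, repeat the argument with $\|\boldsymbol\epsilon\|^2$ in place of $W_n$. In place of $Q_n$, use the squared norm of the projection of $\boldsymbol\epsilon$ on the predictor columns. It is at most $Q_n+n\bar\epsilon^2$, which is $o(d_n)$ by the law of the iterated logarithm. (Q. E. D.)

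## 4 Proof of the Minimum Rates

Given a penalty, define for nonnegative integers $\ell,y,k$
$$N_\ell=\#\{u\ge0:d_{2^u}\le2^\ell\},\qquad \lambda(y)=\sum_{\ell=0}^y\frac{N_\ell}{2^\ell(y-\ell+1)},\qquad \Lambda_k=\max_{T_k\le y<T_{k+1}}\lambda(y).$$
Thus $N_\ell$ counts the dyadic sample sizes at which the penalty is at most $2^\ell$. Set $\lambda(y)=0$ for $y<0$.

Put $\ell_u=\lceil\log_2d_{2^u}\rceil$, so that $\ell_u\le\ell$ exactly when $u<N_\ell$. Let $\kappa(\ell,y)=2^{-\ell}/(y-\ell+1)$ for $0\le\ell\le y$, and let $\kappa(\ell,y)=0$ for $\ell>y$. This function is nonincreasing in $\ell$, and $\kappa(\ell+i,y)\le(i+1)2^{-i}\kappa(\ell,y)$. Since $\lambda(y)=\sum_u\sum_{\ell\ge\ell_u}\kappa(\ell,y)$, we obtain
$$\tfrac14\lambda(y)\le\sum_{u\ge0}\kappa(\ell_u,y)\le\lambda(y).\tag{4}$$
Also $N_\ell\le2^\ell\lambda(\ell)$ and $u+1\le N_{\ell_u}$. Hence
$$\sup_k\Lambda_k<\infty\ \Longrightarrow\ N_\ell=O(2^\ell)\ \Longleftrightarrow\ \liminf_n\frac{d_n}{\log n}>0.\tag{5}$$

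### 4.1 Upper bounds

**Proposition 6.** For every $X$, each of the following conditions implies $nR_n^2/d_n\to0$ almost surely.

1. $\sup_k\Lambda_k<\infty$ and $E\epsilon^2<\infty$.
2. $\liminf d_n/\log n>0$ and $E[\epsilon^2\log\log(3+|\epsilon|)]<\infty$.
3. $\sum_k\Lambda_k<\infty$.

Proof: Apply Proposition 4 with $n=2^u$ and $d=2^{\ell_u}\le2d_n$. In all three cases $N_\ell=O(2^\ell)$, so $\sum_u4^{-\ell_u}<\infty$.

For $0\le w,z\le u$, the event $\{2^w\le H_n<2^{w+1},\ 2^z\le G_n<2^{z+1}\}$ has probability at most $2^{-w-z}A(u,w)B(u,z)$. With $t=w+z-u-\ell_u$, on this event
$$\chi\Big(\frac{H_nG_n}{nd}\Big)\le16\chi(2^t)\le16\cdot2^{t-|t|/2}.$$
By the Borel–Cantelli lemma, it is enough to prove
$$\sum_{t\in\mathbb Z}2^{-|t|/2}\Sigma_t<\infty,\qquad\text{where}\quad \Sigma_t=\sum_{\substack{u\ge0,\ 0\le w,z\le u\\ w+z=u+\ell_u+t}}2^{-\ell_u}A(u,w)B(u,z).\tag{6}$$

Fix $t$. Since $u+\ell_u$ is strictly increasing, each pair $(w,z)$ occurs at most once in $\Sigma_t$. For a term that occurs, the interval $[w,u]$ contains exactly $z-t-\ell_u+1$ integers. We spread the term over this interval. By the monotonicity of $A$ and $\kappa$,
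$$2^{-\ell_u}A(u,w)\le\sum_{v=w}^u\kappa(\ell_v,z-t)A(v,w).\tag{7}$$

*Cases 1 and 2.* We may center $\epsilon$, since this changes neither $R_n$ nor $G_n$. Use (7) and Proposition 2, then sum over $w\le v$ by Proposition 1 and over $v$ by (4). This gives
$$\Sigma_t\le C\sum_{z\ge0}\beta_z\lambda(z-t).$$
In case 1, $\lambda$ is bounded and $\sum_z\beta_z<\infty$. In case 2, $\lambda(z-t)\le C\log(2+z+|t|)$, and the moment condition gives $\sum_z\beta_z\log(2+z)<\infty$. In both cases (6) follows.

*Case 3.* We use only the properties in Proposition 1, which $A$ and $B$ share. By symmetry, it suffices to treat the terms with $z\le w$. For these, $B(u,z)\le B(v,z)$ whenever $w\le v\le u$. By (7), their sum is at most
$$C\sum_{v\ge0}\sum_{z=0}^vB(v,z)\,\kappa(\ell_v,z-t).\tag{8}$$
We show that (8) is at most $C(1+|t|)$, which implies (6).

Write $y=z-t$. Only $y\ge0$ contributes. Let $\rho(y)=\lfloor2^{\sqrt{y/6}-1}\rfloor$. Fix an integer $s_0$ such that $\rho(y)>y$ and $\rho(\rho(y))\ge2^y$ for all $y\ge s_0$, and put $s_{j+1}=\rho(s_j)$. We cover the terms of (8) by four classes.

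(i) If $2^{\ell_v}\ge v^2$, then $\kappa(\ell_v,y)\le2/(1+v^2)$. By Proposition 1, these terms contribute at most $C$.

(ii) If $y\ge\ell_v^2+\ell_v$, then $\kappa(\ell_v,y)\le2^{-\ell_v}/(\ell_v^2+1)$. These terms contribute at most $C\sum_\ell N_\ell2^{-\ell}/(\ell^2+1)\le C$.

(iii) The terms with $y<\max(s_0,|t|)$ contribute at most $C(1+|t|)$, by (4) and the boundedness of $B$ and $\lambda$.

(iv) For the remaining terms, $v\ge2$ and $y<\ell_v^2+\ell_v\le6(\log_2v)^2$. Hence $v\ge2\rho(y)$. If $s_j\le y<s_{j+1}$, then
$$z\le2y\le2s_{j+1}\le v,$$
so $B(v,z)\le B(2s_{j+1},z)$. Sum first over $v$ by (4), and then over $z$ by Proposition 1. The contribution is at most
$$C\sum_j\max_{s_j\le y<s_{j+1}}\lambda(y).$$
Since $s_{j+2}\ge2^{s_j}$, each interval $[T_k,T_{k+1})$ meets at most three intervals $[s_j,s_{j+1})$. The last sum is therefore at most $3\sum_k\Lambda_k$. (Q. E. D.)

### 4.2 Lower bounds

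For $m=1$, let $r_n=\sum x_i\epsilon_i/(\sum x_i^2\sum\epsilon_i^2)^{1/2}$ be the uncentered correlation. Put
$$\lambda'(y)=\sum_{u\ge3y}\kappa(\ell_u,y).$$

**Proposition 7.** For $j\ge1$, let $\theta_j\in(0,1]$, and let $y_j$ and $M_j$ be integers with $4\le M_j\to\infty$. Suppose that
$$y_1\ge M_1,\qquad y_{j+1}\ge N_{y_j}+2y_j+M_{j+1},\tag{9}$$
$$\sum_j\theta_jM_j^{-2}\lambda'(y_j)=\infty.\tag{10}$$
Put
$$\Pi_j=\prod_{k<j}(1+\theta_k),\qquad b_j=M_j2^{y_j}\Pi_j,\qquad q_j=\frac{\theta_j}{M_j2^{y_j}}.$$
Let $\epsilon$ be symmetric, with $\epsilon^2=b_j$ with probability $q_j$ and $\epsilon^2=1$ otherwise. Then there is a symmetric real $X$, independent of $\epsilon$, such that almost surely
$$\limsup_n\frac{nr_n^2}{d_n}=\limsup_n\frac{nR_n^2}{d_n}=\infty.\tag{11}$$
Both $X$ and $\epsilon$ have finite moments of every positive order below two, and $E\epsilon^2\le\prod_j(1+\theta_j)$.

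Proof: *Choice of sample sizes.* In stage $j$, start at $u=3y_j$. As long as $\ell_u\le y_j$, record $u$ and replace it by $u+y_j-\ell_u+M_j$. The recorded values, if any, lie in $[3y_j,N_{y_j})$. By (9), the stages are disjoint and ordered. Since $\kappa$ is nonincreasing in its first argument,
$$\lambda'(y_j)\le\sum_{u\text{ in stage }j}(y_j-\ell_u+M_j)\kappa(\ell_u,y_j)\le M_j\sum_{u\text{ in stage }j}2^{-\ell_u}.\tag{12}$$
By (10), infinitely many values are recorded. List them as $u_1<u_2<\cdots$. With $j=j(i)$ the stage of $u_i$, put
$$n_i=2^{u_i},\qquad K_i=2^{y_j-\ell_{u_i}}\ge1,\qquad p_i=K_i/n_i.$$

We have $p_1\le1/16$ and
$$p_{i+1}/p_i\le n_ip_{i+1}\le2^{-M_{j(i+1)}}\le1/16.\tag{13}$$
Within a stage, (13) follows from $n_{i+1}=2^{M_j}K_in_i$ and $K_{i+1}\le K_i$. If $u_{i+1}$ begins stage $j'$, it follows from $p_{i+1}\le2^{-2y_{j'}}$ and $n_i\le2^{y_{j'}-M_{j'}}$.

*The two distributions.* Let $X$ be symmetric, with $X^2=a_i:=2^i/p_i$ with probability $p_i$ and $X^2=1$ otherwise. Both $\{a_i\}$ and $\{b_j\}$ are increasing. For $j=j(i)$, the definitions, (9) and (13) give
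$$
\begin{aligned}
\Pr(X^2>a_i)&\le\frac1{8n_i},&\qquad E[X^2;X^2\le a_i]&\le2a_ip_i,\\
\Pr(\epsilon^2>b_j)&\le\frac1{8n_i},& E[\epsilon^2;\epsilon^2\le b_j]&\le1+\sum_{k\le j}\theta_k\Pi_k=\Pi_{j+1}\le2\Pi_j.
\end{aligned}\tag{14}
$$
This gives the bound on $E\epsilon^2$. Also $b_j\le n_i\Pi_j$, because $M_j\le y_j$ and $u_i\ge3y_j$.

Let $0<r<2$. Then $E|X|^r\le1+\sum_i2^ip_i^{1-r/2}<\infty$, because $p_{i+1}/p_i\to0$. Similarly $E|\epsilon|^r\le1+\sum_j2^j2^{-y_j(1-r/2)}<\infty$, because $y_j\ge2^j$.

*One coincidence of large values.* Fix $i$, and write $n=n_i$ and $j=j(i)$. Call an index $k\le n$ a *hit* if $x_k^2=a_i$ and $\epsilon_k^2=b_j$. The expected number of hits is
$$K_iq_j=\theta_j2^{-\ell_{u_i}}/M_j\le1/4.$$
For $n/2<k\le n$, consider the event that $k$ is a hit and the other $n-1$ examples satisfy the following conditions.

- None is a hit, and all have $x_l^2\le a_i$ and $\epsilon_l^2\le b_j$.
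- $\sum_{l\ne k}x_l^2\le16K_ia_i$ and $\sum_{l\ne k}\epsilon_l^2\le16n\Pi_j$.
- $x_k\epsilon_k\sum_{l\ne k}x_l\epsilon_l\ge0$.

Apply (14), with Markov's inequality for the truncated sums. The first two conditions hold with probability at least $1-\frac14-4\cdot\frac18=\frac14$. Given a hit at $k$ and all the other examples, the third holds with probability at least $1/2$, by symmetry.

These events are disjoint for different $k$. Their union $\mathcal E_i$ thus has probability at least $K_iq_j/16$. On $\mathcal E_i$,
$$nr_n^2\ge\frac{na_ib_j}{17K_ia_i\cdot17n\Pi_j}=\frac{M_j2^{\ell_{u_i}}}{289}\ge\frac{M_j}{289}\,d_n.\tag{15}$$

*Infinitely many coincidences.* By (10) and (12), $\sum_i\Pr(\mathcal E_i)=\infty$. Let $\mathcal F_i\supseteq\mathcal E_i$ be the event that $(n_i/2,n_i]$ contains a hit. The $\mathcal F_i$ are independent, and $\Pr(\mathcal F_i)\le K_iq_j/2\le8\Pr(\mathcal E_i)$. Hence
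$$\Pr(\mathcal E_i\cap\mathcal E_{i'})\le64\Pr(\mathcal E_i)\Pr(\mathcal E_{i'})\qquad(i\ne i').$$
By the Borel–Cantelli lemma of Kochen–Stone (1964), infinitely many $\mathcal E_i$ occur with probability at least $1/64$. So (15) gives $\limsup nr_n^2/d_n=\infty$ with positive probability. This event is invariant under finite permutations of the examples. By the Hewitt–Savage zero–one law, it has probability one.

*Centering.* Put $U_n=|\sum x_i|/(\sum x_i^2)^{1/2}$, and define $U_n'$ likewise from the $\epsilon_i$. Centering does not increase the denominator of the correlation, so
$$R_n\ge|r_n|-U_nU_n'/n.$$
Hoeffding's inequality for the random signs gives $\Pr(U_n>2\sqrt{\log n})\le2n^{-2}$, and the same holds for $U_n'$. Thus $\sqrt nR_n\ge\sqrt n|r_n|-o(1)$ almost surely, which completes (11). (Q. E. D.)

For $m=1$ and $\pi_*=\emptyset$, once $W_n>0$ we have
$$2\{L_n(\emptyset)-L_n(\{1\})\}=-n\log(1-R_n^2)-d_n\ge nR_n^2-d_n.$$
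Without intercept, the same holds with $r_n$. So (11) means that the irrelevant predictor is selected infinitely often with probability one, in either model. This remains so if $d_n$ is multiplied by any constant.

### 4.3 The tests

**Theorem 1.** For a penalty $\{d_n\}$, the following are equivalent.

(a) $\sup_k\Lambda_k<\infty$.

(b) $nR_n^2/d_n\to0$ almost surely, for every $X$ and every $\epsilon$ of finite variance.

(c) The criterion is strongly consistent in every model whose noise has mean zero and finite variance.

In (c), one may take the models with intercept or those without. If (a) fails, then (11) holds for some symmetric $X$ and $\epsilon$ with $E\epsilon^2<\infty$ and $E|X|^r<\infty$ for all $0<r<2$.

Proof: By Propositions 5 and 6 and (5), condition (a) implies (b) and (c).

Suppose that $\lambda$ is unbounded. Since $\kappa(\ell,y)\le1/(y+1)$, (4) gives
$$\lambda'(y)\ge\lambda(y)/4-3.\tag{16}$$
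Take $M_j=j+3$ and $\theta_j=2^{-j}$. Choose $y_j$ successively so that (9) holds and $\lambda'(y_j)\ge2^jM_j^2$. Proposition 7 gives the stated example, which violates (b) and (c). (Q. E. D.)

**Theorem 2.** For a penalty $\{d_n\}$, the following are equivalent.

(a) $\sum_k\Lambda_k<\infty$.

(b) $nR_n^2/d_n\to0$ almost surely, for every $X$ and every $\epsilon$.

(c) The criterion avoids overestimation in every model with intercept.

If $1<r<2$ and $d_n=O(n^{2-2/r})$, they are also equivalent to the following.

(d) The criterion is strongly consistent in every model with intercept and $E|\epsilon|^r<\infty$.

If (a) fails, then (11) holds for some symmetric $X$ and $\epsilon$ with finite moments of every positive order below two.

Proof: By Propositions 5 and 6, condition (a) implies (b) and (c). If $E|\epsilon|^r<\infty$, the Marcinkiewicz–Zygmund strong law gives $W_n\le\sum\epsilon_i^2=o(n^{2/r})$ almost surely. So (d) follows from part 2 of Proposition 5.

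Suppose that $\sum_k\Lambda_k=\infty$. By Theorem 1, we may assume that $\lambda$ is bounded. Then $N_\ell\le C2^\ell$ and $2^{-\ell_u}\le C/(u+1)$. Treating $\ell_u\le y/2$ and $\ell_u>y/2$ separately, we find for $y\ge2$
$$\sum_{u<3y}\kappa(\ell_u,y)\le\sum_{u<3y}\Big\{\frac{C}{(u+1)y}+2^{-y/2}\Big\}\le\frac{C\log y}{y}.\tag{17}$$

Choose a residue class of $k$ modulo three on which $\sum\Lambda_k$ diverges. Let $y_1<y_2<\cdots$ attain the corresponding maxima $\Lambda_k$, with the first few omitted so that $y_1$ is large. Then $y_{j+1}\ge2^{2^{y_j}}$. By (4) and (17), $\sum_j\lambda'(y_j)=\infty$.

Take $\theta_j=1$. Let $M_j\to\infty$ so slowly that $4\le M_j\le j+3$ and (10) holds. Condition (9) follows from $N_{y_j}\le C2^{y_j}$. Proposition 7 gives the stated example, which violates (b), (c) and (d). (Q. E. D.)

**Theorem 3.** Let $e_n=\log n\,\log\log\log n$.

1. The conditions of Theorem 1 hold for $d_n=ce_n$ with any $c>0$. They fail for every penalty with $d_n=o(e_n)$.
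2. Let $d_n=\psi(\log^*n)e_n$ be a penalty, where $\psi$ is positive and nondecreasing. The conditions of Theorem 2 hold if and only if $\sum_k1/\psi(k)<\infty$.

Proof: Put $\mu_\ell=2^{-\ell}N_\ell$. For large $y$, the definition of $\lambda$ gives
$$c\log y\min_{y/2\le\ell\le y}\mu_\ell\ \le\ \lambda(y)\ \le\ C\log y\max_{\sqrt y\le\ell\le y}\mu_\ell+\frac{C}{\sqrt y}\sup_\ell\mu_\ell.\tag{18}$$

Let $d_n=\psi(\log^*n)e_n$, and let $\ell$ be large. Since $e_{2^u}$ is of order $u\log\log u$,
$$
\begin{aligned}
d_{2^u}&\ge cu\,\psi(\log^*\ell)\log\ell&&\text{for }u\ge2^{\ell/2},\\
d_{2^u}&\le C(u+1)\,\psi(\log^*\ell+2)\log\ell&&\text{for }u\le2^\ell.
\end{aligned}
$$
Together with $N_\ell\ge1$, these bounds imply
$$\frac{c}{\psi(\log^*\ell+2)\log\ell}\le\mu_\ell\le\frac{C}{\psi(\log^*\ell)\log\ell}+C2^{-\ell/2}.$$
By (18), for large $k$,
$$\frac{c}{\psi(k+2)}\le\Lambda_k\le\frac{C}{\psi(k-1)}+\frac{C}{\sqrt{T_k}}.$$
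This proves part 2. With $\psi$ constant, it also proves the first assertion of part 1.

If $d_n=o(e_n)$, then for each fixed $K$ and all large $\ell$, the integer $u=\lfloor K2^\ell/\log\ell\rfloor$ satisfies $d_{2^u}\le2^\ell$. Hence $\mu_\ell\log\ell\to\infty$, and (18) gives $\lambda(y)\to\infty$. (Q. E. D.)

**Theorem 4.** With or without intercept, BIC is strongly consistent for every distribution of the predictors if $E\epsilon=0$ and $E[\epsilon^2\log\log(3+|\epsilon|)]<\infty$.

Conversely, let $\varphi:[0,\infty)\to[1,\infty)$ satisfy $\varphi(x)=o(\log\log x)$. There is a model with symmetric noise and $E[\epsilon^2\varphi(|\epsilon|)]<\infty$ in which BIC overestimates infinitely often with probability one.

Proof: The first assertion follows from Propositions 5 and 6.

For $d_n=\log n$, the count $N_\ell$ is of order $2^\ell$. By (16), $\lambda'(y)\ge c\log y$ for large $y$. In Proposition 7, take $M_j=j+3$ and $\theta_j=M_j^2/\log y_j$, so that (10) holds.

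With the earlier choices fixed, $\log\log\sqrt{b_j}\sim\log y_j$ as $y_j\to\infty$. We can therefore choose $y_j$ successively so that (9) holds and $\theta_j\varphi(\sqrt{b_j})\le2^{-j}$. Then $\Pi_j\le e$, and
$$E[\epsilon^2\varphi(|\epsilon|)]\le\varphi(1)+\sum_j\theta_j\Pi_j\varphi(\sqrt{b_j})<\infty.$$
The conclusion follows from (11). (Q. E. D.)

## 5 Conclusion

With arbitrary i.i.d. predictors and noise of finite variance, the minimum rate for strong consistency is $\log n\,\log\log\log n$. Removing the assumption on the noise raises the rate needed against overestimation only by a function of $\log^*n$. For example, the sample correlation of any two independent variables satisfies
$$nR_n^2=o\big(\log n\,\log\log\log n\,(\log^*n)^{1+\delta}\big)$$
almost surely for every $\delta>0$. For $\delta=0$, the ratio can be almost surely unbounded.

These are worst-case rates, and the distributions in Proposition 7 have widely separated atoms. The number $m$ of predictors is also fixed throughout. A future problem is to find the corresponding tests when $m$ grows with $n$.
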